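# Computational Tradeoffs in Asynchronous Neural Networks: Dale's Law, Self-Stabilization and the Exact Number of Inhibitors

Claude

*Autonomous unpublished manuscript*

## Abstract

Lynch, Musco and Parter showed that two inhibitors suffice for a self-stabilizing winner-take-all (WTA) network whose neurons fire in lockstep. They left open the effect of asynchrony, and lower bounds for networks with interconnected auxiliary neurons. We address both questions, for all architectures and all tasks with a static binary input. In our model an adversary chooses which neurons update at each step, and the others keep their states.

We prove that a self-stabilizing network obeying Dale's law can then be replaced by a noiseless *feedforward* network of polynomially related size with *no more inhibitors*. This holds for noiseless networks with any convergence time. It also holds for stochastic networks with $m$ neurons and convergence time $T$, if they tolerate an adversary that sees the firing states and may vary neuron speeds by a factor of order $mT\log(mT)$.

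Under these assumptions we determine the exact number of inhibitors that every task needs. For WTA on $n$ inputs it is $\lceil\log_2 n\rceil$, however many excitatory neurons are used. With $\alpha\ge\lceil\log_2 n\rceil$ inhibitors, the optimal convergence time is $\Theta(1+\log n/\log(2\alpha/\log n))$. Networks of polynomial size decide exactly $\mathsf{P/poly}$.

Dale's law is essential. If two synapses may have the wrong sign, four inhibitors suffice for every task. With the same two exceptions, networks of polynomial size decide all of $\mathsf{PSPACE/poly}$.

## 1 Introduction

Dale's law says that the outgoing synapses of a neuron are all excitatory or all inhibitory. In a synchronous network it costs little, since a neuron with synapses of both signs can be split into two twins. Without a clock, one twin can lag behind the other. We show that a network which must recover from every initial state cannot in general repair this lag, and we determine what such networks can compute.

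### 1.1 Model and Problem Statement

**Model.** We use the stochastic spiking neurons of Lynch, Musco and Parter [LMP17], with arbitrary connections and weights. A *Dale network* is one that obeys Dale's law. Timing is controlled by the usual scheduler of self-stabilization theory [Dol00], which updates an arbitrary set of neurons at each step. In a *round*, each neuron is updated at least once and at most $\rho$ times. We call $\rho$ the *skew*.

An *asynchronous solution* of a task is a network that converges to a valid output from every initial state under every such scheduler. A noiseless network need only tolerate skew $2$. A stochastic network with $m$ neurons and convergence time $T$ must tolerate skew of order $mT\log(mT)$. Section 2 gives the exact definition. Logarithms are to base 2.

**The WTA Problem.** There are $n$ inputs and $n$ matching outputs. If some input fires, exactly one output must fire, and its input must be firing. Otherwise all outputs must be silent. In $k$-WTA there must be $k$ such winners, or as many as possible if fewer than $k$ inputs fire.

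**Related Work.** In lockstep, WTA can be solved in expected time $O(\log n)$ with two inhibitors, and in expected time $O(\theta)$ with $O(\theta\log^{1/\theta}n)$ inhibitors [LMP17]. The lower bounds there and in [LMP19, Sen26] concern restricted synchronous architectures. Hitron and Parter [HP19] and Hitron, Parter and Perri [HPP20] construct synchronizers for a different asynchronous model, using a known bound on the delays. Orponen showed that recurrent threshold networks of polynomial size compute $\mathsf{PSPACE/poly}$ [Orp96]. He also showed that asynchronous networks can simulate synchronous ones [Orp97], using unrestricted signs and a prescribed initial state.

Markov [Mar58] determined the number of negations that a feedforward circuit needs. Fischer [Fis75] studied the cost in size and Santha and Wilson [SW93] the cost in depth. Our feedforward constructions and our counting along chains follow these papers, and we use the pseudo-complements of Berkowitz [Ber82]. Markov's bound does not extend to feedback in general, since suitable timing lets a single inverter be reused [Huf71].

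The closest precedent for our main theorem is ternary simulation [BS87]. It characterizes the cyclic circuits that settle to a unique value under non-inertial delays, and it fails to do so under inertial delays [MSB12]. Our delays are inertial, our synapses have no delay, and our networks may be noisy and have many stable states. The nested iteration in our proof resembles Van Gelder's alternating fixpoint [VG93] and the analysis of monotone systems under negative feedback [AS03].

### 1.2 Our Contribution

**Computational Tradeoffs.** Our main result is that, in an asynchronous solution, recurrence and noise save no inhibitors and at most polynomially many neurons.

**Theorem 1 (Collapse).** *Suppose a Dale network with $m$ neurons, $\alpha$ of them inhibitory, is an asynchronous solution of a task. Then a noiseless feedforward Dale network with $\mathrm{poly}(m)$ neurons and at most $\alpha$ inhibitors solves the same task. In particular, asynchronous Dale solutions of polynomial size decide exactly the languages in $\mathsf{P/poly}$.*

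A *selection* $f$ assigns to each set $X$ of firing inputs one valid set $f(X)$ of firing outputs. A *drop* in a chain $X_0\subset X_1\subset\cdots$ is an index $i$ with $f(X_i)\not\subseteq f(X_{i+1})$. Let $d(f)$ be the largest number of drops in a chain.

**Theorem 2 (Number of inhibitors).** *For every task, the least number of inhibitors in an asynchronous Dale solution is $\min_f\lceil\log(d(f)+1)\rceil$, where $f$ ranges over selections. This equals $\lceil\log n\rceil$ for WTA and $\lceil\log(n-k+1)\rceil$ for $k$-WTA with $1\le k\le n$.*

**Theorem 3 (Inhibitors versus time).** *Let $n\ge2$ and $\alpha\ge\lceil\log n\rceil$. Among asynchronous Dale solutions of WTA with at most $\alpha$ inhibitors, the optimal convergence time is*
$$\Theta\!\left(1+\frac{\log n}{\log(2\alpha/\log n)}\right).$$
*The lower bound allows any number of excitatory neurons. The upper bound uses $\mathrm{poly}(n)$ of them.*

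Constant convergence time therefore needs $n^{\Omega(1)}$ inhibitors. In lockstep, $O(\log^{\delta}n)$ suffice for any fixed $\delta>0$.

The next theorem shows that Dale's law, asynchrony and self-stabilization are each needed for the collapse. Its networks are noiseless and need no bound on the skew. For a general task their size and convergence time may be exponential, as may the convergence time for $\mathsf{PSPACE/poly}$.

**Theorem 4 (Sharpness).**
1. *If two synapses may violate Dale's law, every task has an asynchronous solution with four inhibitors. For WTA it has $O(n)$ neurons.*
2. *If two synapses may violate Dale's law, every language in $\mathsf{PSPACE/poly}$ has asynchronous solutions of polynomial size.*
3. *If all neurons update at every step, self-stabilizing Dale networks solve every task with five inhibitors. Those of polynomial size decide all of $\mathsf{PSPACE/poly}$.*
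4. *If the initial state may be prescribed, Dale networks solve every task under every schedule with three inhibitors.*

| Setting | Inhibitors for WTA | Power at polynomial size |
|---|---|---|
| Dale, asynchronous, self-stabilizing | exactly $\lceil\log n\rceil$ | exactly $\mathsf{P/poly}$ |
| Lockstep updates | $\le2$ [LMP17] | all of $\mathsf{PSPACE/poly}$ |
| Two synapses of the wrong sign | $\le4$ | all of $\mathsf{PSPACE/poly}$ |
| Prescribed initial state | $\le3$ | not studied here |

*Table 1: Each of the last three rows relaxes one assumption of the first.*

**Upper Bound Techniques.** The feedforward networks perform a Markov-style search over a monotone rank. The networks of Theorem 4 pass a token along a line of neurons that share three inhibitors. The two exceptional synapses let the network confirm that a restart is complete.

**Lower Bound Techniques.** We start with every neuron firing and let inhibition lag behind excitation. Activity then swings between troughs and peaks. By Dale's law, the troughs rise and the peaks fall. Each half-swing permanently fixes the state of another inhibitor, or else the execution becomes periodic. The history of these events is a binary word of length at most $\alpha$. Once the word is known, the execution is a monotone function of the input. The word itself can be found with $\alpha$ negations.

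### 1.3 Biological Insights in Our Results

For a noiseless network the harmful schedule is simple: inhibitory neurons are uniformly slower than excitatory ones. A circuit that must survive both slow inhibition and a burst of global activity needs as many inhibitors as a feedforward circuit. Theorem 4 identifies three ways out: reliable timing, a reliable initial state, or a few neurons with effects of both signs. These are worst-case statements about the model.

**Road Map:** Section 2 defines the model and Section 3 builds the feedforward networks. Section 4 proves Theorems 1–3. Section 5 describes the networks of Theorem 4, and Appendix A analyzes them.

## 2 Neural Network Model

A network has $m$ neurons, including $n$ inputs and a set $Y$ of non-input neurons called outputs. Each neuron is firing ($1$) or silent ($0$). The set $X\subseteq[n]$ of firing inputs never changes. A non-input neuron $v$ has potential and firing probability
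$$pot(v)=\sum_u w(u,v)\,u-b(v),\qquad p_v=\varphi(pot(v)).$$
Weights and biases are arbitrary reals, self-loops are allowed, and $\varphi:\mathbb R\to[0,1]$ is nondecreasing. In [LMP17], $\varphi$ is a sigmoid. The network is *noiseless* if $\varphi$ is the indicator of $[0,\infty)$.

**Dale's Law.** Each neuron is excitatory, with nonnegative outgoing weights, or inhibitory, with nonpositive ones. Inputs and outputs are excitatory. Let $E$ be the set of excitatory non-input neurons and $I$ the set of inhibitors, with $|I|=\alpha$. A configuration is given by $X$ and the firing sets $A\subseteq E$ and $B\subseteq I$. Dale's law gives:

$$p_v \text{ is nondecreasing in } X \text{ and } A, \text{ and nonincreasing in } B. \tag{1}$$

**Dynamics.** At each step the scheduler chooses a nonempty set of non-input neurons. Each chosen $v$ independently fires with probability $p_v$, computed before the step, and is otherwise silent. The remaining neurons keep their states. The scheduler may use the configurations so far, but it cannot foresee random outcomes.

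The scheduler divides the steps into finite rounds, each of which updates every non-input neuron at least once. It has skew $\rho$ if no neuron is updated more than $\rho$ times in a round.

**Tasks.** A task gives, for each $X$, a nonempty family $R(X)$ of valid subsets of $Y$. A network *solves $R$ in $T$ rounds at skew $\rho$* if the following holds for every input, initial configuration and scheduler of skew $\rho$. With probability at least $1/2$, the firing outputs form one fixed member of $R(X)$ throughout round $T+1$.

Put $Q=8m(T+1)$. Such a network is an *asynchronous solution with convergence time $T$* if
$$\text{it is noiseless and }\rho\ge2,\qquad\text{or}\qquad \rho\ge2Q\log Q. \tag{2}$$

The requirement on the outputs is deliberately weak. Our constructions are noiseless, and their outputs are eventually constant and valid forever, with no bound on the skew. Sigmoid neurons can imitate them with arbitrarily small error for any given skew and number of rounds: move the biases off ties and scale all parameters up.

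A *monotone circuit* is an acyclic noiseless network with nonnegative weights. Constant gates are allowed.

## 3 Warm Up: Feedforward Networks

A feedforward noiseless network of depth $D$ settles within $D$ rounds, from any configuration and under any schedule. We use one construction throughout.

**Lemma 5 (Selector).** *Let $1\equiv h_0\ge h_1\ge\dots\ge h_{M-1}$ be Boolean functions of $X$, and let $f_0,\dots,f_{M-1}$ take values in the subsets of $Y$. Suppose all are given by monotone circuits, and put $r(X)=\max\{j:h_j(X)=1\}$. If $q\ge2$ and $q^\theta\ge M$, then a feedforward Dale network with $\theta(q-1)$ inhibitors computes $f_{r(X)}(X)$. It adds $\mathrm{poly}(M,q,\theta,|Y|)$ neurons and depth $O(\theta+1)$ to the given circuits.*

*Proof.* Write $r(X)$ with $\theta$ digits in base $q$. For a digit string $\sigma$, let $\langle\sigma\rangle$ be the number obtained by appending zeros up to length $\theta$. For each $\sigma$ with $\langle\sigma\rangle<M$ we build an excitatory neuron $s_\sigma$ that fires exactly when $\sigma$ is a prefix of $r(X)$. The neuron for the empty string always fires.

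Suppose the strings of length $i-1$ have been handled. The excitatory neuron $t_{\sigma a}=s_\sigma\wedge h_{\langle\sigma a\rangle}$ fires exactly when $\sigma$ is a prefix and the next digit is at least $a$. For $1\le a<q$, let the inhibitor $z_{i,a}$ be the OR of these neurons over $\sigma$. Set $s_{\sigma a}=t_{\sigma a}\wedge\neg z_{i,a+1}$, omitting the last term when $a=q-1$.

Finally, output $y$ is the OR of $s_\sigma\wedge[y\in f_{\langle\sigma\rangle}(X)]$ over the strings of length $\theta$. ∎

**WTA.** Take $M=n$. For $j\ge1$, let $h_j$ say that $X$ has an element larger than $j$. Let $f_j(X)$ be $\{y_{j+1}\}$ if $j+1\in X$ and empty otherwise. The selector then picks the largest firing input.

Put $L=\lceil\log n\rceil$ and $s=\min\{L,\lfloor\log(1+\alpha/L)\rfloor\}$, which is at least $1$ when $\alpha\ge L$. Choose $q=2^s$ and $\theta=\lceil L/s\rceil$. Then $\theta(q-1)\le\alpha$ and the depth is $O(\theta)$. This proves the upper bound in Theorem 3.

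**General tasks.** The following argument is Markov's. Given a selection $f$, let $r(X)$ be the largest number of drops in a chain ending at $X$. This function is monotone. If $X\subseteq X'$ and $r(X)=r(X')$, then $f(X)\subseteq f(X')$. So the monotone functions
$$h_j(X)=[r(X)\ge j],\qquad f_j(X)=\bigcup\{f(X''):X''\subseteq X,\ r(X'')=j\}$$
satisfy $f(X)=f_{r(X)}(X)$. Lemma 5 with $q=2$ and $M=d(f)+1$ proves the upper bound in Theorem 2.

## 4 Lower Bound: Networks with $\alpha$ Inhibitors

Fix a Dale network that is an asynchronous solution of $R$ with convergence time $T$. Put $\varepsilon=1/Q$.

### 4.1 The Oscillating Execution

Fix $X$. Call $A\subseteq E$ *sustained under $B$* if $p_v(A,B)>1-\varepsilon$ for every $v\in A$. Call it *closed under $B$* if $p_v(A,B)<\varepsilon$ for every $v\in E\setminus A$.

By (1), unions of sustained sets are sustained, and intersections of closed sets are closed. A set stays sustained when $B$ shrinks, and it stays closed when $B$ grows.

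Put $A_0=E$, $B_0=I$ and $A_{-1}=B_{-1}=\emptyset$. For $k\ge1$ define:

- **Odd $k$ (trough).** $A_k$ is the largest subset of $A_{k-1}$ that is sustained under $B_{k-1}$, and
$$B_k=\{z\in B_{k-1}:p_z(A_k,B_{k-1})\ge\varepsilon\}.$$
- **Even $k$ (peak).** $A_k$ is the smallest superset of $A_{k-1}$ that is closed under $B_{k-1}$, and
$$B_k=B_{k-1}\cup\{z\in I:p_z(A_k,B_{k-1})>1-\varepsilon\}.$$

**Lemma 6 (Nesting).** *We have $A_1\subseteq A_3\subseteq\dots\subseteq A_4\subseteq A_2\subseteq A_0$, and likewise for the sets $B_k$. If $B_k=B_{k-2}$ for some $k\ge2$, then $A_j=A_{j-2}$ and $B_j=B_{j-2}$ for all $j>k$.*

*Proof.* We show by induction that both sets grow from index $k-2$ to $k$ when $k$ is odd, and shrink when $k$ is even. This is trivial for $k=1,2$.

Let $k\ge3$ be odd, so that $B_{k-1}\subseteq B_{k-3}$. The set $A_{k-2}\subseteq A_{k-1}$ is sustained under $B_{k-3}$, hence under $B_{k-1}$. Thus $A_{k-2}\subseteq A_k$. Each $z\in B_{k-2}$ lies in $B_{k-1}$ and satisfies
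$$p_z(A_k,B_{k-1})\ge p_z(A_{k-2},B_{k-3})\ge\varepsilon.$$
So $B_{k-2}\subseteq B_k$. If $B_{k-1}=B_{k-3}$, then $A_k$ is a subset of $A_{k-3}$ sustained under $B_{k-3}$. This forces $A_k=A_{k-2}$, and then $B_k=B_{k-2}$.

Let $k\ge4$ be even, so that $B_{k-1}\supseteq B_{k-3}$. The set $A_{k-2}\supseteq A_{k-1}$ is closed under $B_{k-3}$, hence under $B_{k-1}$. Thus $A_k\subseteq A_{k-2}$. Each $z\notin B_{k-2}$ lies outside $B_{k-1}$ and satisfies
$$p_z(A_k,B_{k-1})\le p_z(A_{k-2},B_{k-3})\le1-\varepsilon.$$
So $B_k\subseteq B_{k-2}$. If $B_{k-1}=B_{k-3}$, then $A_k$ is a superset of $A_{k-3}$ closed under $B_{k-3}$. Again $A_k=A_{k-2}$ and $B_k=B_{k-2}$.

The definitions put each odd-indexed set inside its even-indexed neighbors, which completes the chain of inclusions. Iterating the two equality cases gives the last claim. ∎

Write $A_k(X)$ and $B_k(X)$ to show the dependence on the input. Define
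$$f(X)=Y\cap\bigcup_{k\text{ odd}}A_k(X).$$

**Lemma 7 (The scheduler can force the oscillation).** *For every $X$ we have $f(X)=Y\cap A_{2T+1}(X)\in R(X)$.*

*Proof.* Start with all non-input neurons firing. Round $i$ consists of half-rounds $2i-1$ and $2i$. Half-round $k$ tries to move from $(A_{k-1},B_{k-1})$ to $(A_k,B_k)$. For odd $k$ the scheduler acts as follows.

1. While some firing $v\in E$ has $p_v\le1-\varepsilon$, update $v$ alone until it is silent. Each attempt succeeds with probability at least $\varepsilon$. No member of a sustained subset of $A_{k-1}$ is ever chosen, so this ends at $A_k$.
2. Update each neuron of $A_k$ once, alone. Each keeps firing with probability above $1-\varepsilon$.
3. For each $z\in B_k$, update $z$ alone until an update leaves it firing. Since $w(z,z)\le0$, falling silent cannot lower its potential. Each attempt therefore succeeds with probability at least $\varepsilon$, and success restores the configuration $(A_k,B_{k-1})$.
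4. Update all of $B_{k-1}\setminus B_k$ in one step. Each of these neurons falls silent with probability above $1-\varepsilon$.

For even $k$ the roles of firing and silence are exchanged.

1. While some silent $v\in E$ has $p_v\ge\varepsilon$, update it alone until it fires. This ends at $A_k$.
2. Update each neuron of $E\setminus A_k$ once, alone.
3. Update each $z\in I\setminus B_k$ alone until an update leaves it silent. Firing cannot raise its potential.
4. Update all of $B_k\setminus B_{k-1}$ in one step.

The same probability bounds apply.

A neuron that fires at the start of a round is updated in the first half. Every other neuron is updated in the second half. We allow each neuron at most $\lfloor\rho/2\rfloor$ attempts per half-round. If anything fails, the scheduler finishes the round by updating the neurons it has missed, and then continues in lockstep. So it has skew $\rho$.

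In a noiseless network every first attempt succeeds. Otherwise (2) gives $\lfloor\rho/2\rfloor\ge Q\ln Q$, so a given neuron causes a failure in a given half-round with probability at most $\varepsilon$. The probability of any failure in $T+1$ rounds is at most $2m(T+1)\varepsilon=1/4$.

Some execution therefore has no failure and also has a constant valid output in round $T+1$. Hence $Y\cap A_{2T+1}=Y\cap A_{2T+2}\in R(X)$. By Lemma 6, all later $A_k$ lie between $A_{2T+1}$ and $A_{2T+2}$. ∎

**Two special cases.** If no synapse joins distinct inhibitors, step 4 can be carried out one neuron at a time, so simultaneous updates are not needed.

In a noiseless network the same sets arise from a fixed periodic schedule of skew $m$: update all of $E$ together $m$ times, then update all of $I$ once. Indeed, by (1) and the definitions, no neuron moves against the direction of its half-round.

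### 4.2 Predicting the Execution from a Short Signature

Let $c_k(X)=|B_k(X)\,\triangle\,B_{k-2}(X)|$. For odd $k$ this counts the inhibitors that become permanently firing in the sequence $(B_j)$. For even $k$ it counts those that become permanently silent.

By Lemma 6, the sequence $c(X)=(c_1(X),c_2(X),\dots)$ is a *signature*. This means a sequence of nonnegative integers with sum at most $\alpha$, in which a zero at any position $k\ge2$ is followed only by zeros. In particular, $c_k=0$ for $k\ge\alpha+2$.

The map $c\mapsto1^{c_1}0^{c_2}1^{c_3}\cdots$ is a bijection from signatures to binary words of length at most $\alpha$. Call a signature *full* if its sum is $\alpha$. There are exactly $2^\alpha$ full signatures.

A signature predicts the size of $B_k$ to be
$$\beta_k(c)=\begin{cases}c_1+c_3+\dots+c_k&k\text{ odd},\\ \alpha-c_2-c_4-\dots-c_k&k\text{ even},\end{cases}$$
with $\beta_0=\alpha$. Order signatures lexicographically by $(\beta_1,\beta_2,\dots)$. At the first position where two signatures differ, the greater one has the larger entry if that position is odd, and the smaller entry if it is even.

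Let $\kappa(c)\le\alpha+2$ be the least odd $k$ with $c_{k+1}=0$.

**Lemma 8 (Grouping).** *If $c$ is not full, its immediate successor $c^*$ is full and agrees with $c$ before position $\kappa(c)$. Hence the ordered signatures split into $2^\alpha$ consecutive groups, each consisting of a full signature and at most one signature preceding it.*

*Proof.* Put $\kappa=\kappa(c)$. Obtain $c^*$ by increasing $c_\kappa$ by one and choosing the entry at $\kappa+1$ to make the sum $\alpha$. The entries $c_2,\dots,c_{\kappa-1}$ are positive, so $c^*$ is a full signature. Also $c^*>c$.

Let $c'>c$. Their first difference is at a position at most $\kappa$, because $c_{\kappa+1}=0$ cannot be decreased and is followed only by zeros. If the difference is before $\kappa$, or if $c'_\kappa>c^*_\kappa$, then $c'>c^*$.

Otherwise $c'$ agrees with $c^*$ through position $\kappa$. Then $c'_{\kappa+1}\le c^*_{\kappa+1}$, with equality only if $c'=c^*$. So $c'\ge c^*$ in all cases. ∎

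**Lemma 9 (Monotone prediction).** *For every signature $c$ and every $k$, a monotone circuit of size $\mathrm{poly}(m,k)$ computes sets $A_k^c(X)$ and $B_k^c(X)$ with the following property. They equal $A_k(X)$ and $B_k(X)$ whenever $c(X)$ and $c$ agree before position $k$.*

*Proof.* We use induction, starting from the constant sets $E$ and $I$. For each inhibitor $z$, add the monotone gate
$$\bar z=\big[\,|B^c_{k-1}\setminus\{z\}|\ge\beta_{k-1}(c)\,\big].$$
If the signatures agree before position $k$, then $B^c_{k-1}=B_{k-1}$ and this set has size $\beta_{k-1}(c)$. In that case $\bar z=1-z$.

In every potential, replace $w(z,v)z$ by $|w(z,v)|(\bar z-1)$. All weights are now nonnegative. Since $\varphi$ is nondecreasing, each of the tests $p_v\ge\varepsilon$ and $p_v>1-\varepsilon$ becomes a monotone threshold gate.

Starting from $A^c_{k-1}$, apply the following map $m$ times to obtain $A^c_k$:
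$$A\mapsto\{v\in A:p_v>1-\varepsilon\}\quad(k\text{ odd}),\qquad A\mapsto A\cup\{v\in E:p_v\ge\varepsilon\}\quad(k\text{ even}).$$
Then compute $B^c_k$ by the formula defining $B_k$, which uses one more test and one AND or OR per inhibitor. ∎

**Lemma 10 (Structure).** *The selection $f$ has the form $f(X)=f_{r(X)}(X)$ of Lemma 5 with $M=2^\alpha$. Each $h_j$ and each $f_j$ has a monotone circuit of size $\mathrm{poly}(m)$.*

*Proof.* For a signature $c$, let $g_c(X)$ test whether
$$\big(|B^c_1(X)|,\dots,|B^c_{\alpha+1}(X)|\big)\ \ge\ \big(\beta_1(c),\dots,\beta_{\alpha+1}(c)\big)$$
in lexicographic order. This takes one monotone threshold gate, with powers of $\alpha+1$ as weights.

By Lemma 9, the left side is correct up to and including the first position where $c(X)$ differs from $c$. Therefore $g_c(X)=[c(X)\ge c]$ for *every* $X$.

Number the groups of Lemma 8 from $0$ in increasing order. Let $h_j=g_c$, where $c$ is the least signature of group $j$. Then $r(X)$ is the group containing $c(X)$.

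Put $F_c(X)=Y\cap A^c_{\kappa(c)}(X)$. If $c(X)=c$, Lemma 6 shows that the troughs are constant from position $\kappa(c)$ on, so $F_c(X)=f(X)$. If $c(X)=c^*$, Lemmas 8 and 9 give
$$F_c(X)=Y\cap A_{\kappa(c)}(X)\subseteq f(X).$$

For a group $\{c\}$, take $f_j=F_c$. For a group $\{c,c^*\}$, take $f_j=F_c\vee(g_{c^*}\wedge F_{c^*})$, coordinatewise. In both cases $f_j$ is monotone and agrees with $f$ on the inputs of group $j$. ∎

### 4.3 Completing the Proofs

**Proof of Theorem 1.** By Lemma 7, $f$ is a selection. If $2^\alpha\le n$, apply Lemma 5 with $q=2$ and $\theta=\alpha$ to the circuits of Lemma 10. The resulting network has size $\mathrm{poly}(m)$.

Suppose instead that $2^\alpha\ge n+1$. We have $f=Y\cap A_k$ for the odd $k\in\{\alpha+2,\alpha+3\}$. The iterations in Lemma 9, with the original potentials, thus compute $f$ by an acyclic threshold circuit of size $\mathrm{poly}(m)$.

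Give each gate a companion that computes its negation. The circuit is then monotone in the inputs $x_i$ and their negations. Let $f_j$ result from replacing each $\neg x_i$ by $[|X\setminus\{i\}|\ge j]$. This monotone circuit agrees with $f$ when $|X|=j$. Apply Lemma 5 with $h_j=[|X|\ge j]$, $M=n+1$, $q=2$ and $\theta=\lceil\log(n+1)\rceil\le\alpha$.

Every threshold function on $N$ variables has integer weights of $O(N\log N)$ bits [Mur71]. So feedforward networks of polynomial size decide only languages in $\mathsf{P/poly}$. Conversely, splitting gates into excitatory and inhibitory twins turns any Boolean circuit into a feedforward Dale network. ∎

**Proof of Theorem 2.** The rank $r$ in Lemma 10 is monotone, and $f$ is monotone on the inputs of each rank. Every drop in a chain therefore increases the rank, so $d(f)\le2^\alpha-1$. Section 3 gives the matching upper bound.

For $k$-WTA, every selection has $d(f)=n-k$. To see the lower bound, start from $[n]$ and repeatedly delete a winner until $k$ inputs remain. Each deletion brings in a new winner, so the reversed chain has $n-k$ drops. For the upper bound, a drop from $X$ to $X'$ requires $|X'|>k$. ∎

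**Proof of Theorem 3.** Only the lower bound remains. Let $X_1=[n]$, and obtain $X_{i+1}$ by deleting from $X_i$ its winner under $f$. The $n$ sets $X_1\supset\dots\supset X_n$ have distinct winners.

Suppose $i<j$ and the signatures of $X_i$ and $X_j$ agree in their first $2T$ positions. With $c=c(X_i)$, Lemmas 7 and 9 give
$$f(X_j)=Y\cap A^c_{2T+1}(X_j)\subseteq Y\cap A^c_{2T+1}(X_i)=f(X_i),$$
a contradiction. So these $n$ tuples of length $2T$ are distinct. Each has sum at most $\alpha$, and hence
$$n\le\binom{\alpha+2T}{2T}.$$

In particular $T\ge1$. Put $\gamma=\alpha/\log n\ge1$ and $x=1/(4\gamma)$. The binomial theorem gives
$$n\le(1+x)^\alpha(1+1/x)^{2T}\le e^{(\log n)/4}(5\gamma)^{2T}.$$
Thus $T\ge\log n/(4\log(5\gamma))$. ∎

The theorems can also be read as time lower bounds for stochastic networks. Suppose a Dale network with fewer than $\lceil\log n\rceil$ inhibitors solves WTA in $T$ rounds at skew $\rho\ge2$. Then it must violate (2), so
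$$T+1>\frac{\rho}{16\,m\log\rho}.$$

## 5 Two Synapses of the Wrong Sign

We now describe the noiseless network behind Theorem 4. We call it a *relay*. It is a handshake pipeline in the style of Muller [MB59], with shared inhibitors and a restart mechanism.

The relay has excitatory *stages* $a_1,\dots,a_K$, excitatory *alarms* $e_1,\dots,e_{K-2}$, and a *launcher* $\ell$. Its inhibitors are $z_0,z_1,z_2$, with indices read modulo 3, and $z_*$. An application may add *erasers*, which are inhibitors that each copy one stage other than $a_1$.

A stage may have either an *entry test* $G\ge g$ or an *exit test* $G\le g$. Here $G$ is a linear form in the inputs and in neurons outside the relay, with signs that respect Dale's law. Absent tests count as true. Stage $1$ has no entry test and stage $K$ has no exit test. The application also supplies monotone threshold functions $H_j(X)$.

When updated, the alarms and inhibitors compute
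$$z_i=\bigvee_{j\equiv i\ (\mathrm{mod}\ 3)}a_j,\qquad e_j=a_{j+2}\wedge(a_1\vee\dots\vee a_j\vee H_j(X)),\qquad z_*=\bigvee_j e_j.$$
The other neurons keep their states except as follows.

- For $j\ge2$, stage $a_j$ turns on if $\ell=a_{j-1}=1$, $z_*=z_{j+1}=0$, and its entry test holds.
- For $2\le j<K$, stage $a_j$ turns off if $\ell=0$. It also turns off if $a_{j-1}=0$ and either $z_*=1$, or $z_{j+1}=1$ and its exit test holds.
- Stage $a_K$ turns off if $\ell=0$ or $a_{K-1}=0$.
- Stage $a_1$ turns on if $\ell=0$. It turns off if $\ell=1$ and either $z_*=1$, or $z_2=1$ and its exit test holds.
- The launcher turns off if no stage or alarm fires. It turns on if at least two of these fire. It also turns on if exactly one fires, $z_1=1$, and $z_0,z_2,z_*$ and all erasers are silent.

The launcher is excitatory except for its synapse to $a_1$. The inhibitor $z_1$ has one positive synapse, to $\ell$. These are the only violations of Dale's law.

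For a general task, a token moves along the stages until its position identifies the input. For $\mathsf{PSPACE/poly}$, each pass of the token executes a program on a persistent memory. Appendix A gives the details.

## 6 Discussion

Our results concern static inputs and adversarial timing. For stochastic networks they use both the skew bound (2) and a scheduler that reacts to firing states. They do not rule out networks slow enough to wait out a known skew. We also do not know whether noise restores the full power of recurrence when the schedule is fixed in advance.

Two further cases remain open. One is a scheduler that updates a single neuron at a time, in networks whose inhibitors inhibit each other. The other is a network with just one synapse of the wrong sign, which falls between Theorems 1 and 4.

## References

[AS03] D. Angeli and E. Sontag. Monotone control systems. *IEEE Trans. Automatic Control* 48, 2003.

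[Ber82] S. Berkowitz. On some relationships between monotone and non-monotone circuit complexity. Technical report, University of Toronto, 1982.

[BS87] J. Brzozowski and C.-J. Seger. A characterization of ternary simulation of gate networks. *IEEE Trans. Computers* C-36, 1987.

[Dol00] S. Dolev. *Self-Stabilization*. MIT Press, 2000.

[Fis75] M. Fischer. The complexity of negation-limited networks: a brief survey. *LNCS* 33, 1975.

[HP19] Y. Hitron and M. Parter. Counting to ten with two fingers: compressed counting with spiking neurons. arXiv:1902.10369.

[HPP20] Y. Hitron, M. Parter and G. Perri. The computational cost of asynchronous neural communication. *ITCS*, 2020.

[Huf71] D. Huffman. Combinational circuits with feedback. In *Recent Developments in Switching Theory*, 1971.

[LMP17] N. Lynch, C. Musco and M. Parter. Computational tradeoffs in biological neural networks: self-stabilizing winner-take-all networks. *ITCS*, 2017. arXiv:1610.02084.

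[LMP19] N. Lynch, C. Musco and M. Parter. Winner-take-all computation in spiking neural networks. arXiv:1904.12591.

[Mar58] A. A. Markov. On the inversion complexity of a system of functions. *J. ACM* 5, 1958.

[MB59] D. Muller and W. Bartky. A theory of asynchronous circuits. *Int. Symp. on the Theory of Switching*, 1959.

[MSB12] M. Mendler, T. Shiple and G. Berry. Constructive Boolean circuits and the exactness of timed ternary simulation. *Formal Methods in System Design* 40, 2012.

[Mur71] S. Muroga. *Threshold Logic and Its Applications*. Wiley, 1971.

[Orp96] P. Orponen. The computational power of discrete Hopfield nets with hidden units. *Neural Computation* 8, 1996.

[Orp97] P. Orponen. Computing with truly asynchronous threshold logic networks. *Theoretical Computer Science* 174, 1997.

[Sen26] S. Senge. LAIF: Autoresearch for the rest of us. arXiv:2612.01141, Section 10.39.7.

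[SW93] M. Santha and C. Wilson. Limiting negations in constant depth circuits. *SIAM J. Computing* 22, 1993.

[VG93] A. Van Gelder. The alternating fixpoint of logic programs with negation. *JCSS* 47, 1993.

## Appendix A: Missing Proofs

### A.1 The Relay Is a Threshold Network

Let $P$ be a linear form and let $\lambda'\le\lambda$. A self-loop of weight $\lambda-\lambda'$ and a bias $\lambda$ give a neuron that turns on when $P\ge\lambda$ and turns off when $P<\lambda'$. Since $P$ takes finitely many values, strict and weak inequalities are interchangeable after a small shift.

Rescale each test so that $G$ and $g$ lie in $[0,1]$, taking $G=0$ if there is no test. For $j\ge2$ use
$$P=16\ell+8a_{j-1}+4(1-z_*)+2(1-z_{j+1})+G.$$
The stage turns on when $P\ge30+g$, or when $P\ge30$ if it has no entry test. It turns off when $P\le20+g$, or when $P\le21$ if it has no exit test. For $j=K$ it turns off when $P\le23$.

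For $a_1$ use $P=8(1-\ell)+4(1-z_*)+2(1-z_2)+G$. It turns on when $P\ge8$. It turns off when $P\le4+g$, or when $P\le5$ if it has no exit test.

For $\ell$, let $\mathcal J$ consist of $z_0,z_2,z_*$ and the erasers, and use
$$P=(|\mathcal J|+2)\Big(\sum_j a_j+\sum_j e_j\Big)+z_1-\sum_{z\in\mathcal J}z.$$
It turns on when $P\ge|\mathcal J|+3$ and off when $P\le1$.

Each alarm is a monotone threshold function, since taking the AND or OR of such a function with a further variable preserves this property.

### A.2 Behavior of the Relay

Call the relay *launched* if $\ell,a_1,z_1$ fire and all its other neurons and all erasers are silent.

**Lemma 11.** *Under every schedule:*
1. *If $\ell$ is silent, it turns on within $O(1)$ rounds. If it had turned off earlier in the execution, the step that turns it on leaves the relay launched.*
2. *During an interval in which $\ell$ fires, the stages change state $O(K^2)$ times in total.*
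3. *Suppose $\ell$ fires and no stage changes for three consecutive rounds. Then the alarms and $z_0,z_1,z_2,z_*$ have settled, and no alarm fires. For some $j<K$, one of the following holds.*
   - *Only stage $j$ fires, and stage $j+1$ turns on at any update where its entry test holds.*
   - *Only stages $j$ and $j+1$ fire, and stage $j$ turns off at any update where its exit test holds.*
4. *After a launch, suppose $H_j(X)=0$ whenever $a_{j+2}$ fires. Then no alarm fires, and until $a_{K-1}$ turns off, the relay can change only in the order*
$$a_2{\uparrow},\ z_2{\uparrow},\ a_1{\downarrow},\ z_1{\downarrow},\quad a_3{\uparrow},\ z_3{\uparrow},\ a_2{\downarrow},\ z_2{\downarrow},\quad\dots$$
*If $a_{K-1}$ does turn off, then $a_K$ and $\ell$ follow, with no stage turning on in between.*

*Proof.* (1) Suppose $\ell$ stays silent. After one full round, $a_1$ is the only firing stage. After another, the alarms, the erasers, $z_0$ and $z_2$ are silent, and $z_1$ fires. After a third, $z_*$ is silent, so $\ell$ turns on at its next update.

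When $\ell$ turns off, no stage or alarm fires, and none can turn on in that step. While $\ell$ is silent, only $a_1$ among them can turn on. So $\ell$ can turn on only when $a_1,z_1$ fire and the rest of the relay and the erasers are silent. None of those neurons can change in that step.

(2) Stage $1$ can only turn off. For $j\ge2$, stage $j$ turns on only when $a_{j-1}=1$ and turns off only when $a_{j-1}=0$. By induction it changes at most $j$ times.

(3) The alarms and the inhibitors of the relay settle in two rounds. Some stage fires, since otherwise $\ell$ would turn off. Let $j$ be the first such stage. If $z_*=1$ or $j=K$, that stage would turn off in the third round.

So $j<K$ and no alarm fires, which means that no stage beyond $j+1$ fires. If $a_{j+1}=0$, then $z_{j+2}=0$. If $a_{j+1}=1$, then $z_{j+1}=1$. The claim follows from the rules.

(4) Suppose that $a_j$ and $z_j$ are the only firing stage and relay inhibitor, with $j<K$. The only possible change is $a_{j+1}{\uparrow}$.

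As long as $z_j=z_{j+3}$ fires, stage $j+2$ cannot turn on. Stage $j$ cannot turn off before $z_{j+1}$ fires, and stage $j+1$ cannot turn off before stage $j$ does. So the next changes are $z_{j+1}{\uparrow}$ and then $a_j{\downarrow}$.

If $j+1<K$, the silence of $z_{j+2}$ keeps stage $j+1$ firing. The next change is $z_j{\downarrow}$, which restores the initial situation with $j+1$ in place of $j$. If $j+1=K$, no stage can turn on while $\ell$ fires, so $a_K$ and then $\ell$ turn off. Firing stages are adjacent throughout, so no alarm fires. ∎

### A.3 Every Task with Four Inhibitors

Fix a selection $f$. Put $M=2^n$, and for $1\le j\le M$ let
$$H_j(X)=\Big[\sum_i2^{i-1}x_i\ge M-j\Big].$$
Then $H_1\le\dots\le H_M\equiv1$. The least $j$ with $H_j(X)=1$, denoted $j^*$, determines $f(X)$.

For WTA, instead take $M=n+1$, $H_j=[X\cap[j]\ne\emptyset]$ for $j\le n$, and $H_{n+1}\equiv1$. Let $f$ select the first firing input. The same properties hold.

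Use a relay with $K=M+1$, no erasers and no entry tests. The exit test of stage $j\le M$ is $H_j(X)=0$. Add excitatory neurons $o_j=a_{j+1}\wedge H_j(X)$. Each output is the OR of those $o_j$ for which it should fire when $j^*=j$.

Suppose $\ell$ fires and the stages remain fixed for four rounds. By Lemma 11(3), exactly two stages $j,j+1$ fire, and $H_j(X)=1$. If $j>1$, the silence of $e_{j-1}$ gives $H_{j-1}(X)=0$. Hence $j=j^*$. No neuron of the relay can ever change again. Only $o_{j^*}$ continues to fire among the $o_j$, so the outputs settle to $f(X)$.

By Lemma 11(1)–(2), within $O(K^2)$ rounds the relay either reaches this state or is launched. After a launch, stage $j^*$ never turns off, so stage $j^*+2$ never turns on. Lemma 11(4) applies, $\ell$ keeps firing, and the relay reaches the same state within $O(K^2)$ further rounds. This proves Theorem 4(1).

For Theorem 4(4), start in the launched configuration. The neurons $\ell$, $z_*$ and the alarms never change, so they can be absorbed into the biases. This removes both exceptional synapses and leaves three inhibitors.

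### A.4 Polynomial Space

Consider a program consisting of instructions $t:=\mathrm{NOR}(u,v)$, in which each variable is the target of exactly one instruction. The operands are inputs or variables other than $t$. We make the relay run this program repeatedly.

Each variable is an excitatory neuron. Each variable or input $u$ has an inhibitor $\bar u$ that copies it. Each variable $t$ has an eraser $\eta_t$. Take $H_j\equiv0$.

Give each instruction seven consecutive *slots*. Slot $i$ of the program is stage $2i$, and $K$ is one more than twice the number of slots. A slot has one test, which is either the exit test of stage $2i$ or the entry test of stage $2i+1$.

| Slot within the instruction | Test | Type | Other role of the stage |
|---|---|---|---|
| 1 | $u-\bar u\ge0$ | entry | |
| 2 | $u-\bar u\le0$ | exit | |
| 3 | $v-\bar v\ge0$ | entry | |
| 4 | $v-\bar v\le0$ | exit | |
| 5 | $t\le0$ | exit | copied by $\eta_t$ |
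| 6 | $-\eta_t\ge0$ | entry | |
| 7 | $t+u+v\ge1$ | entry | enables $t$ |

Let $a$ be the stage of slot 7. The variable $t$ turns off when $\eta_t=1$. It turns on when $a=1$ and $\bar u=\bar v=\eta_t=0$. This is realized by $P=a-\bar u-\bar v-4\eta_t$, turning on when $P\ge1$ and off when $P\le-3$. All these synapses respect Dale's law.

**The relay keeps moving.** Suppose $\ell$ fires and the stages stay fixed for a sufficiently large constant number of rounds. By Lemma 11(3), at most one slot is active. If none is, no test obstructs the next change.

Otherwise the erasers settle in one round, after which only the target $t$ of the active instruction can change among the variables. Its operands and their copies settle. In slot 5 the target is erased, and in slot 6 its eraser is silent. In slot 7 it turns on if both operands are silent. In every case the active test becomes true and stays true, so a stage changes.

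By Lemma 11, the relay is therefore launched at least once every $O(K^2)$ rounds.

**Each launch executes the program correctly.** By Lemma 11(4), the slots are active in order, during disjoint intervals. Each ends only after its test has held during its interval.

Assume all erasers are silent when an instruction begins, as they are at launch. During the instruction, $t$ is the only variable that can change. After slots 1–4, we have $\bar u=u$ and $\bar v=v$, and these equalities persist. Slot 5 ensures $t=0$. Slot 6 ensures that $\eta_t$ is silent, and it stays silent because its stage has ended.

In slot 7, $t$ can turn on only if $u=v=0$. In that case the slot cannot end until it does. So the instruction ends with $t=\mathrm{NOR}(u,v)$ and with all erasers silent. No variable changes between the last instruction and the next launch.

**Choosing the program.** Fix a polynomial-space machine and its advice for length $n$. Store a machine configuration, an answer bit, and a cyclic counter whose period exceeds the running time by at least two.

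One update increments the counter and advances the machine, leaving halted configurations fixed. When the counter wraps, the update instead copies the machine's answer to the answer bit and restores its initial configuration. From any stored values, the answer bit is permanently correct after two wraps.

This update has a circuit of polynomial size. The program evaluates it into temporary variables and copies the results back. It then copies the answer bit to two variables $t'$ and $t''$. The output neuron is $t'\vee t''$.

Once the answer bit is permanently correct and has been copied, the output settles. If the answer is $0$, neither variable turns on again. If it is $1$, they are erased and rewritten one at a time, so one of them always fires. This proves Theorem 4(2).

Finally, split each of $\ell$ and $z_1$ into an excitatory twin and an inhibitory twin with identical incoming synapses. If all neurons update at every step, the twins agree from the first step on. The resulting Dale network then follows an execution of the original one, and it has one more inhibitor. Applied to the two constructions above, this proves Theorem 4(3). ∎
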